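# Rigidity of Optimal Algorithms for Mean-field Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ising mixed $p$-spin model, message passing reaches an energy $\mathsf{ALG}$ given by an extended Parisi formula. The algorithm is modeled on the ultrametric tree of low-temperature states. We ask whether this tree is a feature of one design or is forced on every optimal algorithm.

We prove that it is forced. For every finite mixture, Lipschitz algorithms that nearly reach $\mathsf{ALG}$ on a common instance have nearly ultrametric outputs. The joint empirical law of their spins is a universal function of their overlaps, and every ultrametric pattern occurs. We make no assumption on overlap gaps or on the existence of a minimizer. The main tool is a stability theorem for the stochastic control problem dual to the extended formula. As an application, no approximately Lipschitz trajectory that moves by small steps can converge to $\mathsf{ALG}$ faster than a negative power of the logarithm of time.

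## 1 Introduction

Fix real numbers $c_2,\dots,c_D$ with $c_D\ne0$, and put $\xi(t)=\sum_{p=2}^Dc_p^2t^p$. Let $g$ collect the entries of independent tensors $G^{(p)}\in(\mathbb R^N)^{\otimes p}$ with i.i.d. standard normal entries. We consider the problem of maximizing
$$H_N(x)=\sum_{p=2}^Dc_pN^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle ,\qquad x\in[-1,1]^N .$$

It is convenient to measure time by variance. Let $T=\xi'(1)$, and let $f:[0,T]\to[0,1]$ be the inverse of $\xi'$. It is increasing and concave. For a step function $\gamma:[0,T]\to\mathbb R_{\ge0}$, let $\Phi$ solve
$$\partial_v\Phi+\tfrac12\big(\Phi_{xx}+\gamma\,\Phi_x^2\big)=0,\qquad \Phi(T,x)=|x|,$$
and define
$$\mathsf P(\gamma)=\Phi(0,0)-\frac12\int_0^Tf(v)\gamma(v)\,dv,\qquad \mathsf{ALG}=\inf_\gamma\mathsf P(\gamma).$$

After the substitution $v=\xi'(t)$, this is the extended variational principle of El Alaoui, Montanari and Sellke [EMS21]. Restricting to non-decreasing $\gamma$ gives the Parisi formula for the true maximum. These authors proved that incremental approximate message passing (IAMP) reaches $\mathsf{ALG}$ if the infimum is attained in a certain function space. By duality with a stochastic control problem, they also showed that no algorithm in their class does better. For even $\xi$, Huang and Sellke [HS21] extended the upper bound to all Lipschitz algorithms.

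IAMP imitates a descent along the ultrametric tree of near-optima. However, when $\mathsf{ALG}$ is below the true maximum, its outputs are not near-optima, and equilibrium theory gives no reason for such points to lie on a tree. This suggests the following question.

> Several algorithms, possibly using one another's outputs, all reach $\mathsf{ALG}$ on the same instance. How can their outputs be placed relative to each other?

We answer it as follows.

1. The control problem has a unique optimizer, and every near-optimizer is close to it, with a Hölder bound.
2. The outputs of near-optimal Lipschitz algorithms are ultrametric. Their overlaps determine the joint law of their spins, which is the law produced by a branching IAMP algorithm.
3. The ultrametric inequality survives iteration along very long chains. This limits how fast a local dynamics can converge to $\mathsf{ALG}$.

### 1.1 Further background

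For Gibbs measures satisfying the Ghirlanda–Guerra identities, ultrametricity is a theorem of Panchenko [Pan13]; see [AL26] for recent work on mixed even models. The description of the spins by a diffusion along the tree goes back to Mézard and Virasoro [MV85] and was proved for generic models in [AJ19]. Out of equilibrium, Cugliandolo and Kurchan [CK94] predicted a dynamical form of ultrametricity for the Sherrington–Kirkpatrick (SK) model. It is hard to observe [BBK00], and it remains an assumption in current analyses of aging [LCLR26].

For algorithms, the results we know *construct* trees. Branching versions of IAMP appear in [EM20, Sel21, HSS26]. The hardness proofs of [HS21, HS23] build a tree by running one algorithm on suitably correlated instances. They do not constrain the outputs of different algorithms on one instance.

The idea of extracting a control problem from a Lipschitz algorithm by revealing the disorder gradually is due to Huang, Sellke and Sun [HSS26], who study projection pursuit. Section 3 gives a version for several algorithms in a spin glass. Lemma 4.1 rests on the computation behind the Auffinger–Chen representation [AC15], and strong duality for related control problems appears in [MZ26]. Lemma 4.3 uses the classical device of taking the maximum and minimum of two optimizers [Top78].

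### 1.2 Notations

We write $\langle x,y\rangle_N=N^{-1}\sum_ix_iy_i$, with norm $\|x\|_N$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. *With high probability* means with probability tending to one as $N\to\infty$. The constants $c,C>0$ may change from line to line. They depend on $\xi$ and on declared cutoffs, but never on $\varepsilon$ or on Lipschitz constants. Results of [EMS21] are numbered as in its January 2020 arXiv version.

A *Lipschitz algorithm* is a sequence of maps $x=x_N(g,\omega)\in[-1,1]^N$ that are $L$-Lipschitz in $g$ for each value of an independent seed $\omega$, with $L$ independent of $N$. Different algorithms may share a seed.

We use the following standard fact [HS21, Sections 2 and 8]. There is a convex set of $g$, of probability $1-e^{-cN}$, on which $\|\nabla H_N(x)\|_N$ is bounded and $(g,x)\mapsto\nabla H_N(x)$ is Lipschitz, uniformly in $N$ and over bounded $\|x\|_N$. By Kirszbraun's theorem, any bounded number of gradient evaluations and bounded Lipschitz updates, with output in the cube, agrees with a Lipschitz algorithm with high probability.

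## 2 Rigidity

### 2.1 The optimal control

**Definition 2.1.** A *control* consists of a filtration $(\mathcal F_v)_{v\le T}$, an $\mathcal F$-Brownian motion $B$, and an $\mathcal F_T$-measurable variable $S\in\{\pm1\}$. We write
$$M_v=\mathbb E[S\mid\mathcal F_v],\qquad q(v)=\mathbb EM_v^2 .$$
The control is *feasible* if $q\ge f$ on $[0,T]$. Its *value* is $\mathbb E[SB_T]$. It is *$\varepsilon$-optimal* if it is feasible and has value at least $\mathsf{ALG}-\varepsilon$.

This is the problem of [EMS21, Section 4], with a general filtration and with the constraint $q=f$ relaxed.

**Theorem 1.** *There is an odd measurable map $S_*:C([0,T])\to\{\pm1\}$ such that the control $S_*(B)$ has value $\mathsf{ALG}$ and satisfies $q=f$. Every $\varepsilon$-optimal control satisfies*
$$\mathbb P\big(S\neq S_*(B)\big)\le C\varepsilon^c .$$

### 2.2 The joint law of the outputs

Call a symmetric array $r\in[0,1]^{k\times k}$ *ultrametric* if $r_{aa}=1$ and $r_{ab}\ge r_{ae}\wedge r_{eb}$ for all $a,b,e$. Given such an array, let $B^1,\dots,B^k$ be jointly Gaussian Brownian motions with
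$$\mathbb E[B^a_vB^b_{w}]=v\wedge w\wedge\xi'(r_{ab}).$$
Thus $B^a$ and $B^b$ coincide until time $\xi'(r_{ab})$ and then move independently. Let $\mu_r$ be the law of $(S_*(B^a))_{a\le k}$. Since $q=f$, its second moments are the numbers $r_{ab}$.

**Theorem 2.** *(a) For all $k$ and $\eta>0$ there is $\varepsilon>0$ such that, for any Lipschitz algorithms $x^1,\dots,x^k$, the following holds with high probability. If $H_N(x^a)/N\ge\mathsf{ALG}-\varepsilon$ for all $a$, then there are an ultrametric array $r$ and signs $\varsigma_a$ with*
$$W_1\Big(\frac1N\sum_{i=1}^N\delta_{(\varsigma_1x^1_i,\dots,\varsigma_kx^k_i)},\ \mu_r\Big)\le\eta .$$
*Unless $\xi$ is even, all signs can be taken to be $+1$.*

*(b) For every ultrametric array $r$ and every $\varepsilon>0$, there are Lipschitz algorithms that, with high probability, satisfy $H_N(x^a)/N\ge\mathsf{ALG}-\varepsilon$ and $|\langle x^a,x^b\rangle_N-r_{ab}|\le\varepsilon$ for all $a,b$.*

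Part (a) is the main result. Note that $\varepsilon$ does not depend on the Lipschitz constants. Part (b) follows known constructions and shows that the classification is exact.

**Remark 2.1.** If the infimum is attained at some $\gamma_*$ in the space of [EMS21], then Theorem 1 identifies $S_*$ with the terminal value of their optimal martingale. In that case $\mu_r$ is the Mézard–Virasoro law, with the possibly non-monotone $\gamma_*$ in place of the Parisi order parameter.

**Remark 2.2.** Ultrametricity fails on the sphere for $\xi(t)=t^p$. The spherical IAMP iterate $m_t$ with $\|m_t\|_N^2=t$ has energy $t^{p/2}$ times the spherical threshold [EMS21, Remark 2.2]. So all the points $m_t/\sqrt t$ reach that threshold, yet their overlaps are $\sqrt{t/t'}$ for $t<t'$. For pure mixtures, the proof must therefore use the cube.

### 2.3 Paths near the threshold

**Theorem 3.** *For every $\eta>0$ there are $A$ and $j_0$ such that, for all $n>j_1\ge j_0$ and all Lipschitz algorithms $x^{j_1},\dots,x^n$, the following holds with high probability. If $H_N(x^j)/N\ge\mathsf{ALG}-(\log j)^{-A}$ for all $j$, then*
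$$|\langle x^{j_1},x^n\rangle_N|\ge\min_{j_1\le j<n}|\langle x^j,x^{j+1}\rangle_N|-\eta .$$

In particular, a chain that stays within $\varepsilon$ of $\mathsf{ALG}$ and moves by small steps needs at least $\exp(\varepsilon^{-1/A})-j_0$ steps to decorrelate.

Call an algorithm *approximable* if, for each $\delta>0$, its output is with high probability within $\delta$, in $\|\cdot\|_N$, of the output of some Lipschitz algorithm.

**Corollary 2.2.** *For each $\rho>0$ there is $A$ such that no sequence $x^1,x^2,\dots$ of approximable algorithms satisfies, for every large $j$ and with high probability,*
$$|\langle x^j,x^{j+1}\rangle_N|\ge\rho\qquad\text{and}\qquad H_N(x^j)/N\ge\mathsf{ALG}-(\log j)^{-A}.$$

The corollary covers parallel annealing with any fixed schedule (Section 7). For the SK model, $\mathsf{ALG}$ is the ground state energy. It does not constrain schedules tuned to a known horizon, and we do not treat single-site Glauber dynamics.

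**Remark 2.3.** For the SK mixture only, the proofs of Theorem 2(a), Theorem 3 and Corollary 2.2 use facts from a recent preprint [Che26], stated in Section 5.2. No other case depends on it.

## 3 Lipschitz algorithms

**Proposition 3.1.** *Let $x^1,\dots,x^k$ be seedless algorithms, with $x^a$ being $L_a$-Lipschitz. Any subsequence of $N$ has a further subsequence for which there are a filtration $(\mathcal G_s)_{s\le1}$ and continuous $\mathcal G$-martingales $M^a\in[-1,1]$ and $Z^a$ with the following properties. Write $Q_{ab}(s)=\mathbb E[M^a_sM^b_s]$ and $q_a=Q_{aa}$.*

1. *$Z_0=0$ and $\langle Z^a,Z^b\rangle_s=V_{ab}(s):=s\,\xi'(Q_{ab}(s))$.*
2. *In probability, $H_N(x^a)/N\to\mathbb E[M_1^aZ_1^a]$, and the empirical law of $(x_i^a)_{a\le k}$ converges to the law of $M_1$.*
3. *$q_a$ is a power series in $s$ with non-negative coefficients, and $q_a'\le L_a^2$.*

*Proof.* Write $H_N(x)=\langle g,\varphi(x)\rangle$. The vector $\partial_i\varphi(x)$ is supported on the couplings whose index tuple contains $i$. On the cube,
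$$\langle\partial_i\varphi(x),\partial_i\varphi(y)\rangle=\xi'(\langle x,y\rangle_N)+O(1/N),\qquad\|\partial_i\varphi(x)-\partial_i\varphi(y)\|\le C\|x-y\|_N .\tag{3.1}$$
Let $g^{-i}$ denote the remaining couplings. Put $y^{a,i}=\mathbb E[x^a\mid g^{-i}]$ and $z_i^a=\partial_iH_N(y^{a,i})$, and let $I$ be uniform on $\{1,\dots,N\}$. Each coupling involves at most $D$ sites, and $\|\nabla_gx^a\|_F^2\le NL_a^2$. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\|x^a-y^{a,I}\|_N^2\le DL_a^2/N.\tag{3.2}$$

Realize $g=g_1$, where $(g_s)$ is a Brownian motion, and set $\mathcal G_s^N=\sigma(I,g_r:r\le s)$. Define
$$M_s^{N,a}=\mathbb E[x^a_I\mid\mathcal G^N_s],\qquad Z^{N,a}_s=\mathbb E[z_I^a\mid\mathcal G_s^N].$$
By the Hermite expansion, $\mathbb E(M^{N,a}_s)^2=\sum_jw_js^j$ with $w_j\ge0$ and $\sum_jjw_j\le L_a^2$. This form is preserved under limits, which gives item 3. Pass to a subsequence along which $\mathbb E[M^{N,a}_sM^{N,b}_s]$ converges uniformly to some $Q_{ab}(s)$.

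Given $I$ and the path of $g^{-I}$, the process
$$Z_s^{N,a}=\big\langle g_s,\ \mathbb E[\partial_I\varphi(y^{a,I})\mid\mathcal G_s^N]\big\rangle$$
is centered Gaussian, jointly in $a$. By (3.1), its covariance at times $s,s'$ is, up to $O(1/N)$, equal to $s\wedge s'$ times a conditional expectation of $\xi'(\langle y^{a,I}(g'),y^{b,I}(g'')\rangle_N)$. Here $g'$ and $g''$ are independent continuations of $g_s$ and $g_{s'}$ to time one. By (3.2) we may replace $y$ by $x$. The resulting overlap has mean $Q_{ab}(s\wedge s')+o(1)$ and, by the Poincaré inequality, vanishing variance. Hence $Z^N$ converges in finite-dimensional distributions to a Gaussian process with covariance $V_{ab}(s\wedge s')$.

All moments of $(M^N,Z^N)$ are bounded, and the Clark–Ocone formula gives $\mathbb E|M_s^{N,a}-M_r^{N,a}|^4\le CL_a^4|s-r|^2$. So a subsequence converges at rational times to a limit with continuous paths, which is a martingale in its joint filtration. The bracket of a continuous Gaussian martingale is its covariance. This proves item 1.

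Gaussian integration by parts gives
$$\mathbb EH_N(x^a)=\sum_i\mathbb E\langle\nabla_gx^a_i,\partial_i\varphi(x^a)\rangle,\qquad\mathbb E[x_i^az_i^a]=\mathbb E\langle\nabla_gx^a_i,\partial_i\varphi(y^{a,i})\rangle .$$
Since $\|\nabla_gx_i^a\|\le L_a$, equations (3.1) and (3.2) show that $\mathbb EH_N(x^a)/N-\mathbb E[x_I^az_I^a]\to0$. Finally, the energy and the empirical averages of Lipschitz test functions have vanishing variance, by the Poincaré inequality and the bound $\mathbb E\sup_x\|\nabla H_N(x)\|^2\le CN$. ∎

We call $(M,Z)$ a *limit system*. An index $a$ is *$\varepsilon$-optimal* if $\mathbb E[M_1^aZ_1^a]\ge\mathsf{ALG}-\varepsilon$.

Suppose that Theorem 2(a) or Theorem 3 fails with probability bounded below along a subsequence. Then it does so for some choice of seeds, and Proposition 3.1 applies. It is therefore enough to prove these statements for limit systems, with a smaller $\eta$.

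## 4 Analysis of the control problem and proof of Theorem 1

Let $\gamma$ be a step function and put $\nu(dv)=\gamma(v)\,dv$. The function $\Phi(v,\cdot)$ is even, convex and $1$-Lipschitz, and it is smooth for $v<T$ [EMS21, Proposition 6.1]. Given a control, set
$$X_v=B_v+\int_0^vM\,d\nu .$$

**Lemma 4.1.** *For every control, every $w\le T$ and every bounded $\mathcal F_w$-measurable $h$,*
$$\mathbb E[SB_T]+\frac12\int_0^T(q-f)\,d\nu-\mathsf P(\gamma)\le\mathbb E\big[\Phi(w,X_w+h)-\Phi(w,X_w)-hM_w\big].\tag{4.1}$$
*In particular,*
$$\mathbb E[SB_T]+\frac12\int_0^T(q-f)\,d\nu\le\mathsf P(\gamma).\tag{4.2}$$
*For each $\gamma$, equality in (4.2) holds for some control that is a function of $B$.*

*Proof.* By Itô's formula, the drift of $\Phi(v,X_v+h)$ is $\gamma(M\Phi_x-\Phi_x^2/2)\le\gamma M^2/2$. Hence
$$\mathbb E\Phi(w,X_w)\le\Phi(0,0)+\frac12\int_0^wq\,d\nu,\qquad\mathbb E|X_T+h|\le\mathbb E\Phi(w,X_w+h)+\frac12\int_w^Tq\,d\nu .$$
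Also,
$$\mathbb E|X_T+h|\ge\mathbb E[S(X_T+h)]=\mathbb E[SB_T]+\int_0^Tq\,d\nu+\mathbb E[hM_w].$$
These three bounds give (4.1), and $h=0$ gives (4.2). For equality, let $X$ solve $dX=\gamma\Phi_x(v,X)\,dv+dB$ and take $S=\operatorname{sign}X_T$. Then $M_v=\Phi_x(v,X_v)$ by [EMS21, Lemma 6.5]. ∎

If the control is $\varepsilon$-optimal and $\mathsf P(\gamma)\le\mathsf{ALG}+\varepsilon$, Lemma 4.1 and the convexity of $\Phi$ give
$$\int_0^T(q-f)\,d\nu\le4\varepsilon,\qquad\mathbb E\big[h\big(M_w-\Phi_x(w,X_w+h)\big)\big]\le2\varepsilon\quad(w<T).\tag{4.3}$$

The next lemma is a quantitative form of [EMS21, Theorem 5] that needs no minimizer.

**Lemma 4.2.** *Every $\varepsilon$-optimal control satisfies $\sup_v(q(v)-f(v))\le C\varepsilon^c$.*

*Proof.* We may assume $0<\theta:=\varepsilon^{1/4}\le1/5$. Choose $\gamma$ as in (4.3), so that $\nu\{q-f>\theta\}\le4\theta^3$. Fix $v$ with $q(v)-f(v)>\theta$. Since $q\le1$ and $\nu$ has no atoms, there are $v_0\le v\le v_1<T$ such that

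- $\nu[v_0,v_1]\le5\theta^3$;
- $q(v_1)\le f(v_1)+\theta$;
- either $q(v_0)\le f(v_0)+\theta$ or $v_0=0$.

If $v_1-v_0\le\theta$, then $q(v)-f(v)\le\theta+f(\theta)\le C\varepsilon^c$, and we are done.

Otherwise put $F=\Phi_x(v_1,\cdot)$ and $Y=X_{v_0}+B_{v_1}-B_{v_0}$. Then $|X_{v_1}-Y|\le\theta^2$, and $Y$ has a density bounded by $\theta^{-1/2}$. Apply (4.3) with $w=v_1$ and $h=\theta^2\operatorname{sign}(M_{v_1}-F(Y))$. As $F$ is increasing with values in $[-1,1]$,
$$\mathbb E|M_{v_1}-F(Y)|\le\mathbb E\big[F(Y+2\theta^2)-F(Y-2\theta^2)\big]+2\theta^2\le8\theta^{3/2}+2\theta^2\le10\,\theta .$$
Therefore $\tilde q(w):=\mathbb E\big(\mathbb E[F(Y)\mid\mathcal F_w]\big)^2$ is within $20\theta$ of $q(w)$ for $w\le v_1$.

Expand $F(Y)$ in Hermite polynomials of $B_{v_1}-B_{v_0}$, given $\mathcal F_{v_0}$. This shows that, on $[v_0,v_1]$, $\tilde q$ is a power series in $w-v_0$ with non-negative coefficients. So $\tilde q-f$ is convex there. It is at most $21\theta$ at both endpoints; when $v_0=0$, this holds because $F$ is odd and so $\tilde q(0)=0$. We conclude that $q(v)\le f(v)+41\theta$. ∎

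**Lemma 4.3.** *If $S$ and $S'$ are $\varepsilon$-optimal for the same $(\mathcal F,B)$, then $\mathbb P(S\ne S')\le C\varepsilon^c$.*

*Proof.* Add an independent fair coin to $\mathcal F_0$. Let $S''$ be $S\vee S'$ or $S\wedge S'$, according to the coin. Its value is the average of the two values. With $K_v=\mathbb P(S\neq S'\mid\mathcal F_v)\ge|M_v-M_v'|/2$,
$$q''(v)=\mathbb E\Big(\frac{M_v+M_v'}2\Big)^2+\mathbb EK_v^2\ \ge\ \frac{q(v)+q'(v)}2\ \ge\ f(v).$$
So $S''$ is $\varepsilon$-optimal. By Lemma 4.2, $\mathbb P(S\ne S')^2\le\mathbb EK_0^2\le q''(0)\le C\varepsilon^c$. ∎

*Proof of Theorem 1.* We first construct near-optimal controls of the form $S(\omega,B)$, where $\omega$ is an independent seed revealed at time zero. Partition $[0,T]$ into intervals $I_j$ of length $\ell$. Over such controls, the vectors
$$\Big(\mathbb E[SB_T],\ \big(\textstyle\int_{I_j}(q-f)\,dv\big)_j\Big)$$
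form a convex set, because the seed can mix two controls. The control $S\equiv1$ makes all the integrals positive. By Lagrange duality and the equality case of (4.2), some control has value at least $\mathsf{ALG}-\ell$ and all integrals non-negative.

Monotonicity of $q$ and $f$ then gives $q(v+2\ell)\ge f(v)$, where $q=1$ after time $T$. Extend $B$ past $T$, and use the filtration $\mathcal F_{v+2\ell}$ with the Brownian motion $B_{v+2\ell}-B_{2\ell}$. This control is feasible and has value at least $\mathsf{ALG}-\ell-\sqrt{2\ell}$.

Realize a sequence of these controls, with $\ell\to0$, using one Brownian motion and independent seeds. By Lemma 4.3 it converges in $L^2$. By the zero-one law, applied conditionally on $B$, the limit is a function $S_*(B)$. It is feasible and, by (4.2), has value exactly $\mathsf{ALG}$.

The same is true in any filtration for which $B$ is a Brownian motion. Lemma 4.3 thus gives the stability bound, and also $S_*(B)=-S_*(-B)$ almost surely. Lemma 4.2 gives $q=f$. ∎

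Write $M_v^*=\mathbb E[S_*(B)\mid\mathcal F_v]=\int_0^vu^*\,dB$. For almost every $v$,
$$\mathbb E(u_v^*)^2=1/\xi''(f(v)),\qquad u_v^*\ge0 .\tag{4.4}$$
The first identity is $q=f$. For the second, replace $B$ by $\int\operatorname{sign}(u^*)\,dB$. This gives a feasible control of value $\int\mathbb E|u^*|$, which cannot exceed $\mathsf{ALG}=\int\mathbb Eu^*$. In particular $\mathsf{ALG}>0$.

We will also need that $M^*$ approaches the faces of the cube at every positive time.

**Lemma 4.4.** *For each $w\in(0,T)$ there are $c,C$ such that $\mathbb E(M_w^*-\lambda)_+\ge c(1-\lambda)^C$ for all $\lambda\in[0,1)$.*

*Proof.* Take $\mathsf P(\gamma)\le\mathsf{ALG}+\varepsilon$ with $\varepsilon\le1$. Inequality (4.2) with $S\equiv1$ gives
$$\nu[0,w]\le K:=2(\mathsf{ALG}+1)/(1-f(w)).$$
Itô's formula, with drift $\gamma\operatorname{sign}x$ and with zero drift respectively, gives
$$|x|\le\Phi(w,x)-\tfrac12\nu[w,T]\le\mathbb E|x+B_T| .$$
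Hence for $y\ge0$,
$$\Phi_x(w,y+1)\ge\Phi(w,y+1)-\Phi(w,y)\ge1-C_0e^{-y^2/2T},$$
where $C_0\ge1$ does not depend on $\gamma$.

Choose $y$ with $C_0e^{-y^2/2T}=(1-\lambda)/2$, and let $E=\{B_w\ge y+2+K\}$. Apply (4.3) to $S_*$ with $h=-\mathbf 1_E$, and let $\varepsilon\to0$. This gives $\mathbb E[M_w^*\mathbf 1_E]\ge\frac{1+\lambda}2\mathbb P(E)$. Since $\mathbb P(E)\ge c(1-\lambda)^C$, the claim follows. ∎

## 5 Pairs of algorithms

### 5.1 Comparison with the optimal control

Let $a$ be an $\varepsilon$-optimal index of a limit system, with $\varepsilon$ small. Then $q_a\not\equiv0$, so the clock $v_a(s):=V_{aa}(s)=s\,\xi'(q_a(s))$ has positive derivative on $(0,1)$.

Define $B^a$ by $B^a_{v_a(s)}=Z_s^a$, and continue it independently on $[v_a(1),T]$. At time $v_a(1)$, reveal an independent rounding $S^a\in\{\pm1\}$ of $M_1^a$, with conditional mean $M^a_1$. Since $v_a\le\xi'(q_a)$, this defines an $\varepsilon$-optimal control. Put
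$$\widetilde M^a_s=\mathbb E[S_*(B^a)\mid\mathcal G_s]=\int_0^su^a\,dZ^a,\qquad u_s^a=u^*_{v_a(s)}(B^a).$$
Lemma 4.2 and Theorem 1 give
$$0\le q_a-f(v_a)\le C\varepsilon^c,\qquad1-q_a(1)\le C\varepsilon^c,\qquad\|M_1^a-S_*(B^a)\|_2\le C\varepsilon^c.\tag{5.1}$$
Since $f(s\,\xi'(q))\le s^{1/(D-1)}q$, the first bound implies
$$(1-s)\,q_a(s)\le C\varepsilon^c.\tag{5.2}$$

Now let $a$ and $b$ both be $\varepsilon$-optimal. By (5.1) and the Kunita–Watanabe inequality,
$$\int_0^1\big|dQ_{ab}-\mathbb E[u^au^b]\,dV_{ab}\big|\le C\varepsilon^c.\tag{5.3}$$

Fix a small cutoff $\alpha>0$. From now on, constants may depend on $\alpha$, and $\varepsilon$ is small in terms of $\alpha$. Define
$$J=\{s:\ \alpha\le q_a(s),q_b(s)\le1-\alpha\},\qquad d_{ab}(s)=\min_\pm\|M_s^a\pm M_s^b\|_2^2=q_a+q_b-2|Q_{ab}| .$$
The set $J$ is an interval, and $d_{ab}$ is non-decreasing. On $J$, let
$$\kappa=\frac{\mathbb E[u^au^b]}{\|u^a\|_2\|u^b\|_2}\cdot\frac{\xi''(Q_{ab})}{\sqrt{\xi''(q_a)\xi''(q_b)}} .$$
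By (4.4) and Cauchy–Schwarz, the first factor lies in $[0,1]$ and the second in $[-1,1]$.

We have $dV_{ab}=\xi'(Q_{ab})\,ds+s\,\xi''(Q_{ab})\,dQ_{ab}$. By (5.2), $J\subseteq[1-C\varepsilon^c,1]$. By (4.4) and (5.1), $\|u^a\|_2^{-2}=\xi''(q_a)+O(\varepsilon^c)$ on $J$. Inserting these facts into (5.3), and using $\int|dQ_{ab}|\le1$, we get
$$\int_J(1-\kappa)\,|dQ_{ab}|\le C\varepsilon^c.\tag{5.4}$$
So the overlap can move only while $\kappa$ is close to one. We show next that this forces the two martingales to coincide.

### 5.2 Separation

**Lemma 5.1.** *For almost every $s\in J$, we have $d_{ab}(s)\le C\,(1-\kappa(s)+\varepsilon^c)^c$.*

*Proof.* There are three cases.

*Case 1: at least two of the $c_p$ are nonzero.* Write $\xi''(t)=\sum_j\beta_jt^j$ and $m=\sqrt{q_aq_b}$. Lagrange's identity gives, on $J$,
$$\xi''(q_a)\xi''(q_b)-\xi''(m)^2=\sum_{j<l}\beta_j\beta_l\big(q_a^{j/2}q_b^{l/2}-q_a^{l/2}q_b^{j/2}\big)^2\ge c\,(\sqrt{q_a}-\sqrt{q_b})^2 .$$
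Also $\xi''(m)-\xi''(|Q_{ab}|)\ge c\,(m-|Q_{ab}|)$. Since $d_{ab}=(\sqrt{q_a}-\sqrt{q_b})^2+2(m-|Q_{ab}|)$, we obtain $1-\kappa\ge c\,d_{ab}$.

*Case 2: $\xi(t)=c_p^2t^p$ with $p\ge3$.* Here $\kappa\le|Q_{ab}|/\sqrt{q_aq_b}$. Suppose $q_a(s)\le q_b(s)$, and put $\lambda=\sqrt{q_a(s)/q_b(s)}$. For one choice of sign,
$$\|M_s^a\pm\lambda M_s^b\|_2\le\sqrt{2(1-\kappa)} .$$
As $|M^b_s|\le1$, this implies $\mathbb E(M_s^a-\lambda)_+\le\sqrt{2(1-\kappa)}$.

On the other hand, $v_a(s)\ge w:=\xi'(\alpha/2)$. So (5.1), Jensen's inequality and Lemma 4.4 give
$$\mathbb E(M_s^a-\lambda)_+\ge c(1-\lambda)^C-C\varepsilon^c .$$
This bounds $1-\lambda$. The claim follows from $\sqrt{d_{ab}}\le\sqrt{2(1-\kappa)}+1-\lambda$.

*Case 3: the SK model.* Rescale so that $\xi(t)=t^2/2$. Then $T=1$, $f(v)=v$, $V_{ab}=sQ_{ab}$, and $1-\kappa=\frac12\|u^a-u^b\|_2^2$.

We use the following facts from [Che26, Theorem 1.3 and Lemma 3.4]; the first is also proved in [OAI26]. *The minimizer $\gamma$ of $\mathsf P$ over non-decreasing integrable functions is strictly increasing on $[0,1)$, and the corresponding solution satisfies $\Phi_{xxx}(v,x)\le0$ for $x>0$ and $v<1$.*

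By [EMS21, Sections 6.2 and 6.3], $\Phi_x(v,X_v)$ is then an optimal martingale, where $dX=\gamma\Phi_x(v,X)\,dv+dB$. Theorem 1 gives $u^*_v=\Phi_{xx}(v,X_v)$. The spatial derivatives of $\Phi$ are bounded and continuous away from $v=1$ [EMS21, Lemma 6.4].

We record two consequences. First, Itô's formula gives $\frac d{dv}\mathbb Eu_v^*=-\gamma\,\mathbb E(u_v^*)^2=-\gamma$. Therefore
$$\|u_s^a-u_s^b\|_2\ge\Big|\int_{v_a(s)}^{v_b(s)}\gamma\,dv\Big|.\tag{5.5}$$
Second, $\Phi_{xxx}<0$ strictly for $x>0$. Indeed, $\Psi=\Phi_{xxx}$ vanishes at $x=0$ and solves
$$\partial_v\Psi+\tfrac12\Psi_{xx}+\gamma\Phi_x\Psi_x+3\gamma\Phi_{xx}\Psi=0 .$$
At no time does it vanish identically, because $\Phi_x$ is bounded and non-constant. Strictness follows from the Feynman–Kac formula for $X$ killed at zero, which charges every interval of $(0,\infty)$.

Next, the total variation of $Q_{ab}-V_{ab}=(1-s)Q_{ab}$ is at most $\int_0^1(q_a+q_b)\,ds$, which is at most $C\varepsilon^c$ by (5.2). So (5.3) yields
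$$\int_0^1\|u^a-u^b\|_2^2\,|dV_{ab}|\le\theta:=C\varepsilon^c.\tag{5.6}$$

Fix $s\in J$. We claim that for all $r\le s$,
$$\gamma(v_a(r))\,\big(|V_{ab}(r)|-v_a(r)\big)_+\le C\theta^{1/3},\tag{5.7}$$
and likewise with $b$ in place of $a$. Let $v=v_a(r)$ and suppose $|V_{ab}(r)|=v+2z$ with $z>0$. The earlier times at which $|V_{ab}|\ge v+z$ have $|dV_{ab}|$-measure at least $z$. At those times $v_a\le v$, and hence $v_b\ge v+z$ by Cauchy–Schwarz. Now (5.5) and (5.6) give $\gamma(v)^2z^3\le\theta$. As $\gamma(v)\le\gamma(1-\alpha)$, this proves (5.7).

Put $\Delta=v_a(s)+v_b(s)-2|V_{ab}(s)|=s\,d_{ab}(s)$. It suffices to prove that
$$\|u_s^a-u_s^b\|_2\ge c\Delta\qquad\text{whenever }\Delta\ge C_1\theta^{1/3},$$
for a large constant $C_1$. If $|v_a(s)-v_b(s)|\ge\Delta/2$, this follows from (5.5), since $\gamma(\alpha/2)>0$. Assume the contrary. Replacing $Z^b$ by $-Z^b$ leaves $u^b$ unchanged, so we may also assume $V_{ab}(s)\ge0$.

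The Gaussian variable $Y=Z_s^a-Z_s^b$ has variance $\Delta$. On $[0,s]$, write $Z^a=Z^{a,\circ}+h^aY/\Delta$ and similarly for $b$, where $Z^\circ$ is independent of $Y$ and
$$h^a=v_a-V_{ab},\qquad h^b=V_{ab}-v_b .$$
Then $h^a(s)\ge\Delta/4$ and $h^b(s)\le-\Delta/4$.

Let $X^a_r$ be the diffusion driven by $B^a$, evaluated at time $v_a(r)$. It solves $X^a_r=Z^a_r+\int_0^r\gamma\Phi_x\,dv_a$ pathwise. Differentiating in $Y$ with $Z^\circ$ fixed, and using (5.7), we get
$$\Delta\,\partial_YX_s^a=h^a(s)+\int_0^sh^a(r)\,\gamma\,\Phi_{xx}\,e^{\int_r^s\gamma\Phi_{xx}\,dv_a}\,dv_a(r)\ \ge\ \frac\Delta4-C\theta^{1/3}\ \ge\ \frac\Delta8 .$$
In the same way, $\partial_YX_s^b\le-1/8$.

The variables $Z^a_s$ and $Z^b_s$ are non-negatively correlated and have variances in $[\alpha/2,1]$. Also $|X^a-Z^a|\le\int_0^1\gamma$, and likewise for $b$. So for a suitable constant $K$, the event $E=\{X^a_s,X^b_s\in[1,K]\}$ has probability at least $c$.

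For fixed $Z^\circ$, the event $E$ is an interval of values of $Y$. On it, $u_s^a-u_s^b$ has derivative at most $-c$, because $\Phi_{xxx}\le-c$ on $[\alpha/2,1-\alpha]\times[1,K]$. Hence
$$\mathbb P\big(E,\ |u_s^a-u_s^b|\le z\big)\le Cz/\sqrt\Delta .$$
Taking $z$ to be a small multiple of $\sqrt\Delta$ gives $\|u_s^a-u_s^b\|_2\ge c\sqrt\Delta\ge c\Delta/2$. ∎

Combining Lemma 5.1 with (5.2) and (5.4), and choosing a small enough exponent, we obtain the main estimate. Once two martingales have separated, their overlap is frozen.

**Proposition 5.2.** *There is $c=c(\xi,\alpha)>0$ such that, for small $\varepsilon$ and $\delta=\varepsilon^c$, any two $\varepsilon$-optimal indices satisfy $q_a(0)+q_b(0)\le\delta$ and*
$$\int_{J\cap\{d_{ab}\ge\delta\}}|dQ_{ab}|\le\delta .$$

## 6 Proof of Theorem 2

### 6.1 Necessity

Consider a sequence of limit systems in which all $k$ indices are $\varepsilon$-optimal, with $\varepsilon\to0$. Pass to a subsequence along which $Q(1)\to R$. Put $r_{ab}=|R_{ab}|$ and $\varsigma_{ab}=\operatorname{sign}R_{ab}$. It suffices to show that $r$ is ultrametric and that, after changing signs, the law of $M_1$ converges to $\mu_r$.

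Suppose first that $\xi$ is not even and $R_{ab}<0$. For small fixed $\alpha$, the function $Q_{ab}$ crosses $[3R_{ab}/4,R_{ab}/2]$ within $J$. Indeed, $|Q_{ab}|\le\sqrt\alpha$ before $J$, and $Q_{ab}$ varies by at most $\sqrt\alpha$ after $J$. During this crossing $\xi''(Q_{ab})\le\xi''(|Q_{ab}|)-c$, so $\kappa\le1-c$. This contradicts (5.4). Hence $R\ge0$ unless $\xi$ is even.

Fix $a,b$, and let $\sigma$ be the last time at which $d_{ab}\le\delta$. By Proposition 5.2 and the bounds just used, $Q_{ab}$ oscillates by at most $3\sqrt\alpha+\delta$ on $[\sigma,1]$. Let $\alpha\to0$ slowly. Uniformly in $s$, and with a sign that does not depend on $s$,
$$Q_{ab}(s)=\begin{cases}\pm q_a(s)+o(1)=\pm q_b(s)+o(1),&s\le\sigma,\\ R_{ab}+o(1),&s\ge\sigma.\end{cases}$$

For $v,w<T$ and small $\varepsilon$, we have $\mathbb E[B^a_vB^b_w]=s\,\xi'(Q_{ab}(s))$ at $s=v_a^{-1}(v)\wedge v_b^{-1}(w)$. Using (5.1) and (5.2), and the oddness of $\xi'$ when $R_{ab}<0$, we conclude that
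$$\mathbb E[B^a_vB^b_w]\longrightarrow\varsigma_{ab}\,\big(v\wedge w\wedge\xi'(r_{ab})\big).$$

In the limiting Gaussian family, $B^a=\varsigma_{ab}B^b$ exactly on $[0,\xi'(r_{ab})]$, and at no later time do the paths agree almost surely up to sign. Agreement up to sign on an initial interval is transitive. So $r$ is ultrametric, and there are signs with $\varsigma_{ab}=\varsigma_a\varsigma_b$ whenever $r_{ab}>0$. The processes $\varsigma_aB^a$ therefore converge to the Brownian motions that define $\mu_r$.

Each $B^a$ has the Wiener law throughout. Approximating $S_*$ in $L^1$ by bounded continuous functions of finitely many times in $[0,T)$ shows that the law of $(S_*(\varsigma_aB^a))_a$ converges to $\mu_r$. Since $S_*$ is odd, (5.1) gives the same limit for $(\varsigma_aM_1^a)_a$. ∎

### 6.2 Achievability

We use the branching construction of [EM20, Sel21], with the control $S_*$. Let $\delta=1/n$, where $n$ is a large power of two, and put $\Delta_j=B_{\xi'(j\delta)}-B_{\xi'((j-1)\delta)}$.

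There are bounded Lipschitz functions $\phi_j(\Delta_1,\dots,\Delta_j)$, odd in the last argument, such that
$$\mathbb E\phi_j^2=\delta,\qquad\Big\|\sum_{j<n}\phi_j-S_*(B)\Big\|_2\to0\quad(n\to\infty).$$
To obtain them, approximate $u^*$ by step processes that are bounded Lipschitz functions of earlier increments, truncate $\Delta_j$, and rescale. The rescaling at most doubles the error, because each increment of $M^*$ on this grid has variance $\delta$.

Round $r$ down to the grid. For each $a$, run the iteration [EMS21, (3.2)] with non-linearities $m^{a,0},\dots,m^{a,n-1}$. Let $z^{a,j+1}$ be the field computed at $m^{a,j}$, and set $z^{a,0}=m^{a,-1}=0$. The increment $m^{a,j}-m^{a,j-1}$ is defined as follows.

- If $j=0$, or if $r_{ab}=j\delta$ for some $b$, it is $\sqrt\delta\,e$. Here $e$ is a centered, bounded Lipschitz function of the random initial vector, indexed by $j$ and by the class $\{b:r_{ab}>j\delta\}$. These functions are chosen to be orthonormal.
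- Otherwise it is $\phi_j$, applied to the increments of $z^a$.

State evolution [EMS21, Proposition 3.1] states that the fields are asymptotically Gaussian, with covariances equal to $\xi'$ of the overlaps of the points at which they are computed. Induction, as in [EMS21, Lemma 5.1], gives
$$\langle m^{a,j},m^{b,l}\rangle_N\to(j+1)\delta\wedge(l+1)\delta\wedge r_{ab}.$$
It also shows that the increments of each $z^a$ have the limiting law of $(\Delta_j)$.

The energy computation in [EMS21, Lemma 5.5] uses only the independence of these increments and the fact that the increments of $m^a$ are martingale differences of variance $\delta$. At most $k$ increments are exceptional. So the limiting energy of $m^{a,n-1}$ tends to $\mathbb E[S_*(B)B_T]=\mathsf{ALG}$ as $n\to\infty$. Clipping to the cube changes energies and overlaps by $o_n(1)$. By Section 1.2, the result agrees with a Lipschitz algorithm with high probability. ∎

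## 7 Proof of Theorem 3 and Corollary 2.2

Fix $\alpha$. For an $\varepsilon$-optimal index $a$, let $s_a$ be the time at which $q_a=1-\alpha$. Define
$$\tau_{ab}=|Q_{ab}(s_a\wedge s_b)| .$$
By Cauchy–Schwarz, $\tau_{ab}$ is within $\sqrt\alpha$ of $|Q_{ab}(1)|$. Working with $\tau$ lets us pay this error only once.

**Lemma 7.1.** *Let the indices $1,2,3$ be $\varepsilon$-optimal, and let $\delta$ be as in Proposition 5.2. If $\rho:=\tau_{12}\wedge\tau_{23}\ge2\sqrt\alpha$ and $\varepsilon$ is small, then $\tau_{13}\ge\rho-5\sqrt\delta$.*

*Proof.* Note that $|Q_{ab}|\ge\sqrt\alpha$ implies $q_a,q_b\ge\alpha$. So the times $s\le s_1\wedge s_2$ with $|Q_{12}(s)|\ge\rho-2\delta$ lie in the interval $J$ of the pair $(1,2)$. They have $|dQ_{12}|$-measure at least $2\delta$. By Proposition 5.2, one of them, $s'$, satisfies $d_{12}(s')<\delta$. Define $s''$ in the same way for the pair $(2,3)$. By symmetry we may assume $s'\le s''$.

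Then $s'\le s_1\wedge s_3$ and $d_{23}(s')<\delta$, so
$$|Q_{13}(s')|\ge|Q_{12}(s')|-\sqrt\delta\ge\rho-3\sqrt\delta\ge\sqrt\alpha .$$
Thus $[s',s_1\wedge s_3]$ lies in the interval $J$ of the pair $(1,3)$. While $d_{13}<\delta$, the quantity $|Q_{13}|=(q_1+q_3-d_{13})/2$ loses at most $\delta/2$. Afterwards it loses at most $\delta$, by Proposition 5.2. ∎

*Proof of Theorem 3.* We use the bisection argument familiar from hyperbolic metric spaces. We may assume that $\eta$ is small. Take $\sqrt\alpha=\eta/4$ and $A=8/c$, with $c$ from Proposition 5.2. For large $l$, the error in Lemma 7.1 is at most $l^{-3}$ whenever all three indices are at least $2^l$. Choose $j_0=2^{l_0}$ with $l_0$ so large that, in addition,
$$\sum_{l\ge l_0}(l+1)\,l^{-3}\le\sqrt\alpha .$$

Let $\rho=\min_j|Q_{j,j+1}(1)|$. We may assume $\rho\ge4\sqrt\alpha$, since otherwise there is nothing to prove. Consecutive indices satisfy $\tau\ge\rho-\sqrt\alpha$. Applying Lemma 7.1 through $l$ levels of bisection shows that any two distinct indices in $[2^l,2^{l+1}]$ satisfy $\tau\ge\rho-\sqrt\alpha-l^{-2}$.

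Now join these blocks from right to left, at a further cost of $l^{-3}$ for block $l$. All values of $\tau$ that occur stay above $\rho-2\sqrt\alpha\ge2\sqrt\alpha$, so the lemma applies at every step. We get $|Q_{j_1n}(1)|\ge\rho-3\sqrt\alpha=\rho-3\eta/4$. ∎

*Proof of Corollary 2.2.* Take the exponent $A_0$ of Theorem 3 for $\eta=\rho/4$, and put $A=A_0+1$. Suppose such a sequence exists. For large $j$, approximate $x^j$ by a Lipschitz algorithm $y^j$ so closely that, with high probability,
$$H_N(y^j)/N\ge\mathsf{ALG}-(\log j)^{-A_0},\qquad|\langle y^j,y^{j+1}\rangle_N|\ge3\rho/4 .$$
Fix a large $j_1$, and let $L$ be the Lipschitz constant of $y^{j_1}$. By Theorem 3, for each $n>j_1$ we have $|\langle y^{j_1},y^n\rangle_N|\ge\rho/2$ with high probability.

On the other hand, take a limit system of this pair in which these bounds hold, and put $\varepsilon=(\log n)^{-A_0}$. Item 3 of Proposition 3.1 and (5.2) give, for each $s<1$,
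$$|Q_{j_1n}(1)|\le\sqrt{q_n(s)}+L\sqrt{1-s}\le\sqrt{C\varepsilon^c/(1-s)}+L\sqrt{1-s}.$$
Letting $n\to\infty$ and then $s\to1$ gives a contradiction. ∎

**Parallel annealing.** Fix finite inverse temperatures $\beta_1,\beta_2,\dots$ that do not depend on $N$, and start from a point independent of $g$. In round $l$, choose a set of sites independently of $g$ and update them simultaneously by
$$x_i\leftarrow\operatorname{sign}\big(\beta_l\,\partial_iH_N(x)+\zeta_{il}\big),$$
where the $\zeta_{il}$ are i.i.d. logistic. Group the rounds into fixed finite batches, each touching at most $N/4$ sites, and let $x^j$ be the state after $j$ batches. Then $\langle x^j,x^{j+1}\rangle_N\ge1/2$.

Each $x^j$ is approximable. Replacing the sign by a ramp of width $w$ gives iterates $y$ that agree with a Lipschitz algorithm with high probability. The noise has a bounded density and is independent of the past. So, with high probability, round $l$ increases $\|x-y\|_N^2$ by at most $C(w+\beta_l\|x-y\|_N)+o(1)$. After finitely many rounds, the error tends to zero with $w$. Corollary 2.2 therefore applies with $\rho=1/2$, and with one exponent $A$ for all schedules.
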